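# Sample-Efficient Robust Policy Evaluation in Arbitrarily Large State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The value of a policy can be estimated by averaging rollouts, at a cost that does not depend on the number of states. For the *robust* value, in which an adversary perturbs every transition, existing guarantees that are free of the state space are exponential in the effective horizon. This work determines the cost of robust policy evaluation under total variation uncertainty, with no function approximation. Let $H$ be the horizon, $\sigma$ the radius, and $B=\min\{H,1/\sigma\}$ the range of the robust value. Under the usual fail-state condition, and whenever the adversary can affect the answer, the optimal number of rollouts for accuracy $\varepsilon B$ is
$$
\varepsilon^{-\Theta(1)}B^{\Theta(k)},\qquad k=\frac{\log(1/\varepsilon)}{\log\big(e+\log(1/\varepsilon)/(\sigma H)\big)} .
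$$
Thus every fixed accuracy is attainable at a cost polynomial in the horizon, while no method is polynomial in $H$ and $1/\varepsilon$ jointly. Our bounds also identify the exact exponent in the polynomial regime, and the leading constant of the exponent at $\sigma\asymp 1/H$. For robust advantage functions, the same guarantees hold without a fail state.

## 1 Introduction

Monte Carlo evaluation is a basic tool in reinforcement learning (RL). Averaging $O(\varepsilon^{-2})$ rollouts estimates the normalized value of a policy to within $\varepsilon$, whatever the state space. It therefore remains available when states are images, histories or text, where tabular methods do not apply and no reliable function class is known.

### 1.1 Model uncertainty in policy evaluation

A simulator rarely matches the deployed system exactly. Robust Markov decision processes (MDPs) account for this by letting an adversary replace each transition distribution with a nearby one (Iyengar, 2005; Nilim and El Ghaoui, 2005). We study perturbations of size $\sigma$ in total variation (TV). The worst-case value is then no longer determined by the distribution of returns.

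**Example: two chains with the same returns.** *An agent waits for a lucky event, after which it earns one unit per step. In the first chain, the event has probability $\sigma$ at every step. In the second, each state visited offers probability $0$ or $2\sigma$, according to a fair coin. The two reward sequences have the same law. An adversary can remove the event entirely in the first chain, but only about half of it in the second. For $\sigma=1/H$, the robust values are $0$ and $\Theta(H)$.*

To separate these chains, a learner must draw many successors of one state and evaluate each of them. Each evaluation is another problem of the same kind. Sparse sampling carries out this recursion at every step (Kearns et al., 2002). Its robust and risk-averse versions are independent of the state space, but build trees of size exponential in the effective horizon (Shazman et al., 2025; Pariente and Indelman, 2026).

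For general control problems, exponential cost is unavoidable (Kearns et al., 2002), and robust evaluation is a control problem for the adversary. To our knowledge, no subexponential algorithm or superpolynomial lower bound was known for this particular control problem. This leaves the following question:

> *How many rollouts does it take to evaluate a policy robustly when the state space is arbitrarily large?*

### 1.2 Main contributions

We answer this question for all radii $\sigma\le 1/4$. Rewards lie in $[0,1]$, and the target accuracy is $\varepsilon B$. Throughout,
$$
B=\min\{H,1/\sigma\},\qquad L=\log(1/\varepsilon),\qquad k=\frac{L}{\log\big(e+L/(\sigma H)\big)}. \tag{1}
$$

- *An upper bound that is polynomial in the horizon.* We give an algorithm, robust multilevel rollouts (RMR), that uses $\varepsilon^{-O(1)}B^{O(k)}$ rollouts. Since $k\le L$, this is polynomial in $B$ for each fixed $\varepsilon$, and polynomial in $1/\varepsilon$ for each fixed $\sigma$. The algorithm only restarts from states it has already seen.

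- *A matching lower bound.* When $\sigma H\gtrsim\varepsilon$, every algorithm needs $\varepsilon^{-\Omega(1)}B^{\Omega(k)}$ rollouts. This holds even with one action, known rewards and restarts from arbitrary states. In particular, no fully polynomial method exists.

- *Sharp exponents.* For $\sigma=H^{-\alpha}$ and $\varepsilon=H^{-\beta}$, the optimal cost is given in Table 1. For $\sigma\asymp1/H$ and fixed $\varepsilon$, the optimal exponent of $H$ is $(1+o(1))L/\log L$ as $\varepsilon\to0$.

| Radius $\sigma=H^{-\alpha}$ | Optimal number of rollouts |
|---|---|
| $\alpha\ge2$ | $H^{2\beta+o(1)}$ |
| $1<\alpha<2$, with $\beta/(\alpha-1)$ not an integer | $H^{2\beta+(2-\alpha)\lfloor\beta/(\alpha-1)\rfloor+o(1)}$ |
| $\alpha=1$ | $H^{\Theta(\log H/\log\log H)}$ |
| $0<\alpha<1$ | $H^{\Theta(\log H)}$ |
| $\sigma$ constant | $H^{\Theta(1)}$ |

*Table 1: The cost of robust evaluation at accuracy $\varepsilon=H^{-\beta}$, for fixed $\beta>0$ and $H\to\infty$.*

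**Notation.** We write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The letter $c$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants, which may change between occurrences.

## 2 Background: Standard Policy Evaluation

**Finite-horizon MDPs.** An MDP has a state space $\mathcal S$, an action space $\mathcal A$, a horizon $H$, transition kernels $P_h(\cdot\mid s,a)$ and rewards $r_h(s,a)\in[0,1]$. We take both spaces finite to avoid measurability issues. Their sizes are unrestricted and appear in none of our bounds.

**Policies and rollouts.** We fix a Markov policy $\pi$ and an initial state $s_1$. History-dependent policies and dynamics are covered by taking the history as the state. A *rollout* from $(h,s)$ is a trajectory that starts at $s_h=s$ and follows $a_t\sim\pi_t(\cdot\mid s_t)$ and $s_{t+1}\sim P_t(\cdot\mid s_t,a_t)$. The nominal value is the expected total reward of a rollout. Averaging $O(\varepsilon^{-2})$ rollouts estimates it to within $\varepsilon H$.

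## 3 Distributionally Robust Policy Evaluation

### 3.1 Robust value functions

At each $(h,s,a)$, the adversary may choose any distribution within TV distance $\sigma$ of the nominal one. Starting from $V_{H+1}=0$, the robust value functions are
$$
Q_h(s,a)=r_h(s,a)+\min_{P':\ \frac12\|P'-P_h(\cdot\mid s,a)\|_1\le\sigma}\mathbb E_{s'\sim P'}V_{h+1}(s'),\qquad
V_h(s)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}Q_h(s,a).
$$

**Tail means and trimmed values.** For a random variable $X$, define
$$
\mathsf C(X)=\max\big\{\sigma^{-1}\mathbb E[wX]:\ 0\le w\le1,\ \mathbb Ew=\sigma\big\},\qquad \mathsf T(X)=\mathbb EX-\sigma\,\mathsf C(X). \tag{2}
$$
Here $\mathsf C(X)$ is the mean of the top $\sigma$-fraction of $X$, also called its conditional value at risk (CVaR). Both quantities depend only on the law of $X$. Define the *trimmed value* by $W_{H+1}=0$ and
$$
W_h(s)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}\big[r_h(s,a)+\mathsf T(W_{h+1}(s'))\big],\qquad s'\sim P_h(\cdot\mid s,a),
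$$
where $\mathsf T$ is applied separately for each action.

The next lemma restates the standard duality for TV balls (Iyengar, 2005) and the resulting range bound (Shi et al., 2023, 2024). We prove it in Appendix A.

**Lemma 1.** *For every $h$, we have $0\le W_h\le B$. Moreover, with $\kappa_h=\sigma\sum_{t>h}\min_sW_t(s)$,*
$$
V_h(s)=W_h(s)+\kappa_h,\qquad Q_h(s,a)=r_h(s,a)+\mathsf T(W_{h+1}(s'))+\kappa_h .
$$

**Fail states and advantages.** The offset $\kappa_h$ can depend on states that the nominal dynamics never visit. It is customary to assume a *fail state*, meaning an absorbing state with zero reward (Panaganti et al., 2022; see also Lu et al., 2024). In that case $\kappa_h=0$ and $V=W$.

Our algorithm estimates $W$ in every MDP. Since the offset cancels in $Q_h-V_h$, it estimates robust advantages without a fail state. One runs it twice, once with the first action forced.

### 3.2 Sampling from a simulator with resets

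The learner knows $\pi$, $r$ and $\sigma$, but not $P$. It adaptively chooses starting points and receives independent rollouts. It may force the first action and may end a rollout early, so drawing one transition also counts as a rollout.

Let $N^\star(H,\sigma,\varepsilon)$ be the least budget of rollouts with which some learner estimates $V_1(s_1)$ to within $\varepsilon B$, with probability at least $3/4$, in every MDP with a fail state. Taking a median of repetitions reduces the failure probability to $\delta$, at an extra factor $O(\log(1/\delta))$. Counting individual transitions changes the complexity by a factor of at most $H$.

## 4 Algorithm and Theory

From now on, $\sigma\in(0,1/4]$.

### 4.1 Robust multilevel rollouts

**Correcting nominal rollouts.** Let $\tau_h(s,a)=\mathsf C(W_{h+1}(s'))$ with $s'\sim P_h(\cdot\mid s,a)$. Unrolling the definition of $W$ gives
$$
W_h(s)=\mathbb E\sum_{t=h}^H\big[r_t(s_t,a_t)-\sigma\,\tau_t(s_t,a_t)\big], \tag{3}
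$$
where the expectation is over a nominal rollout. We evaluate the correction only at every $g$-th step, with a random offset. Each evaluated correction then has weight $\sigma g$, so it can be estimated less accurately than the value itself.

**Estimating tail means.** Let $\widehat{\mathsf C}(x_1,\dots,x_M)$ denote $\mathsf C$ applied to the empirical distribution of $x_1,\dots,x_M$. It is computed by sorting. We estimate $\tau_t$ by a telescoping sum that uses many successors at low accuracy and few at high accuracy.

**Parameters.** Given $\eta\in(0,1]$ and an integer stride $1\le g\le1/(2\sigma)$, set
$$
H'=\min\Big\{H,\Big\lceil\frac{\log(2/\varepsilon)}{\sigma}\Big\rceil\Big\},\qquad
d=\Big\lfloor\log_2\frac1{\sigma g}\Big\rfloor,\qquad
n_\star=\Big\lceil\log_2\frac{4e^{6H'/g}}{\varepsilon}\Big\rceil,
$$
$$
p=\big\lceil\max\{\log_2(1/\sigma),\,20/\eta\}\big\rceil,\qquad
m_j=\big\lceil K\,2^{(2+\eta/2)j}\big\rceil,\qquad M_j=\lceil m_j/\sigma\rceil .
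$$
Here $K=c_1p^4$ for a sufficiently large absolute constant $c_1$. Note that $d\ge1$.

**Algorithm 1: Robust multilevel rollouts (RMR).** All rollouts end after step $H'$, and all calls use fresh randomness. The output is $\mathrm{Val}_1(s_1,n_\star)$.

*Procedure $\mathrm{Val}_h(s,n)$.*

1. If $n<0$ or $h>H'$, return $0$.
2. Let $\bar R$ be the average total reward of $m_n$ rollouts from $(h,s)$.
3. For each $0\le l\le n-d$, let $\bar Y_l$ be the average of $m_{n-d-l}$ independent copies of the following variable. Draw a rollout from $(h,s)$ and a uniform $u\in\{0,\dots,g-1\}$. Put $J=\{t:h\le t\le H',\ t\equiv u \bmod g\}$ and
$$
Y_l=\sigma g\sum_{t\in J}\big[\mathrm{Tail}_t(s_t,a_t,l)-\mathrm{Tail}_t(s_t,a_t,l-1)\big].
$$
4. Return $\bar R-\sum_{l=0}^{n-d}\bar Y_l$.

*Procedure $\mathrm{Tail}_h(s,a,l)$.*

1. If $l<0$, return $0$.
2. For each $0\le i\le l$, draw $M_{l-i}$ successors $s'_j\sim P_h(\cdot\mid s,a)$ and compute
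$$
\Delta_i=\widehat{\mathsf C}\big((\mathrm{Val}_{h+1}(s'_j,i))_j\big)-\widehat{\mathsf C}\big((\mathrm{Val}_{h+1}(s'_j,i-1))_j\big).
$$
3. Return $\sum_{i=0}^l\Delta_i$.

### 4.2 Sample complexity: upper and lower bounds

We begin with the guarantee for RMR, proved in Appendix B.

**Theorem 1 (Upper bound).** *Let $\varepsilon\in(0,1)$. In every MDP, the output of Algorithm 1 is within $\varepsilon B$ of $W_1(s_1)$ with probability at least $3/4$. The number of rollouts never exceeds*
$$
c\,p^4\,e^{19H'/g}\,\varepsilon^{-2-\eta}\,\max\{1,\ c\,p^{10}\sigma g^2\}^{\lfloor n_\star/d\rfloor}. \tag{4}
$$

The complementary lower bound is proved in Appendix C.

**Theorem 2 (Lower bound).** *Let $H\ge8$. Put $\rho_0=1$ and*
$$
\rho_j=\Big(\frac{\min\{1,\sigma H/j\}}{128}\Big)^j\qquad(j\ge1).
$$
*For every integer $0\le j\le H/8$ such that $\varepsilon\le\rho_j/24$,*
$$
N^\star(H,\sigma,\varepsilon)\ \ge\ \frac1{2000}\Big(\frac{\rho_j}{\varepsilon}\Big)^2(2\sigma)^{-j}. \tag{5}
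$$

Choosing $g$ and $j$ yields the two corollaries below, both proved in Appendix D.

**A characterization across radii.** If $\sigma H\le\varepsilon/2$, then (3) shows that the nominal value is within $\varepsilon B/2$ of $W_1$, so ordinary rollouts suffice. Once $\sigma H$ exceeds a constant multiple of $\varepsilon$, the two theorems match.

**Corollary 1.** *Let $H\ge8$ and $\varepsilon\le1/3072$. Then $\log N^\star\lesssim L+k\log B$. If also $\sigma H\ge3072\,\varepsilon$, then*
$$
\log N^\star(H,\sigma,\varepsilon)\asymp L+k\log B .
$$

For instance, take $\sigma=1/H$. Estimating the robust value to within one unit of reward then takes $H^{\Theta(\log H/\log\log H)}$ rollouts. The nominal value needs only $O(H^2)$.

**Exact exponents.** When $\sigma H$ is bounded, the two theorems also agree on the constant in the exponent.

**Corollary 2.**

*(a) Fix $\alpha>1$ and $\beta>0$. Suppose that $\alpha\ge2$ or that $\beta/(\alpha-1)$ is not an integer. As $H\to\infty$,*
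$$
N^\star(H,H^{-\alpha},H^{-\beta})=H^{2\beta+(2-\alpha)_+\lfloor\beta/(\alpha-1)\rfloor+o(1)}.
$$

*(b) Fix $\lambda>0$. The lower and upper limits of $\log N^\star(H,\lambda/H,\varepsilon)/\log H$ as $H\to\infty$ both equal $(1+o(1))L/\log L$ as $\varepsilon\to0$.*

Part (a) reveals a threshold at $\sigma=H^{-2}$. Below it, robust evaluation has the same exponent as nominal evaluation, even at accuracies that distinguish the two values. Between $H^{-2}$ and $H^{-1}$, each power of $\sigma H$ that exceeds $\varepsilon$ multiplies the cost by $\sigma H^2$.

**Advantages and iterated CVaR.** Theorem 2 also applies to robust advantages. To see this, add an action at the initial state that leads to the fail state and that $\pi$ never takes.

The upper bound extends to iterated CVaR at level $1-\sigma$, defined by $U_h=\mathbb E_a[r_h+\mathsf T(U_{h+1})/(1-\sigma)]$. Indeed, $(1-\sigma)^{H-h}U_h$ is the trimmed value for the rewards $(1-\sigma)^{H-h}r_h$. When $\sigma H\le1$, running RMR with accuracy $\varepsilon/4$ therefore estimates $U_1$ to within $\varepsilon H$.

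**Technical challenges and insights.** The correction in (3) is a nonsmooth functional of a rare tail, and its inputs are themselves noisy. The upper bound rests on Lemma 2, which says that a *difference* of empirical tail means has error proportional to the distance between its inputs. This needs no density or margin condition, and it preserves the moment order, so it can be applied recursively.

The lower bound stacks copies of the example from Section 1.1. The outcome of each copy secretly determines which of the two chains comes next. With $j$ copies, each one shrinks the signal by about $\min\{1,\sigma H/j\}$. It also shrinks the chance that a query is informative by the much smaller factor $2\sigma$.

## 5 Related Works

**Finite-sample studies of robust RL.** Sharp tabular guarantees under TV uncertainty are known for discounted MDPs (Shi et al., 2023), finite-horizon problems (Shi et al., 2024) and average-reward MDPs (Yang et al., 2026). These bounds grow with the number of states. We use the range bound of Shi et al. (2023, 2024). Our hard instances also share a device with theirs: a transition of probability close to $\sigma$ that the adversary can cancel.

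**Large state spaces.** One approach represents robust values in a function class (Tamar et al., 2014; Panaganti et al., 2022). Li et al. (2026) study robust evaluation on continuous spaces, through iterations that estimate the adversary's value functions. Closest to our setting are robust sparse sampling (Shazman et al., 2025) and tree-based evaluation of iterated CVaR (Pariente and Indelman, 2026). Both papers also treat planning, which we do not. For evaluation under TV uncertainty, we replace an exponent proportional to the effective horizon by $O(k)$, and show that this is optimal.

**Nested and multilevel Monte Carlo.** Our telescoping sums follow multilevel and multi-index Monte Carlo (Giles, 2008; Haji-Ali et al., 2016). Multilevel methods have been applied to a single nested risk measure (Giles and Haji-Ali, 2019) and to a single robust Bellman update (Liu et al., 2022). For repeated nesting, Syed and Wang (2023) obtain nearly optimal dependence on accuracy, with constants that grow at least exponentially in the depth. Goldberg and Chen (2018) obtain polynomial dependence on the horizon for optimal stopping at fixed accuracy.

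The outer recursion of RMR adapts the multilevel Picard method for semilinear equations (E et al., 2019; Hutzenthaler et al., 2020). There the nonlinearity acts on the solution at a single point, whereas ours acts on the tail of a distribution of solution values.

**Composition of query lower bounds.** Our lower bound samples a hidden bit only when an answer could depend on it. This form of simulation is used in the composition theorem of Gavinsky et al. (2019).

## 6 Conclusion

We have characterized the cost of robust policy evaluation under TV uncertainty in arbitrarily large state spaces. It is polynomial in the horizon at each fixed accuracy and quasi-polynomial in the worst case. When $\sigma H\gtrsim\log(1/\varepsilon)$, our bounds determine the exponent only up to a constant factor. We have not optimized the constants or logarithmic factors in RMR, and a practical version remains to be developed.

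## A Preliminaries

### A.1 Basic facts

Replacing $w$ by $1-w$ in (2) gives
$$
\mathsf T(X)=\min\{\mathbb E[wX]:\ 0\le w\le1,\ \mathbb Ew=1-\sigma\}.
$$
Hence $\mathsf T$ is monotone. For constants $x\in\mathbb R$ and $y\ge0$, it satisfies
$$
\mathsf T(x+yX)=(1-\sigma)x+y\,\mathsf T(X),\qquad|\mathsf T(X)-\mathsf T(Y)|\le\mathbb E|X-Y|. \tag{6}
$$
Hölder's inequality applied to (2) gives
$$
|\mathsf C(X)-\mathsf C(Y)|\le\sigma^{-1/p}\|X-Y\|_p. \tag{7}
$$

We use Rosenthal's inequality in the following form (Pinelis, 1994, Theorem 4.1). For independent centered variables $\xi_j$ and $p\ge2$,
$$
\Big\|\sum_j\xi_j\Big\|_p\le c\sqrt p\Big(\sum_j\mathbb E\xi_j^2\Big)^{1/2}+c\,p\Big(\sum_j\mathbb E|\xi_j|^p\Big)^{1/p}. \tag{8}
$$
Finally, if $m\ge p\ge2$, then $m^{1/2-1/p}\ge p^{1/2-1/p}\ge\sqrt p/2$. Equivalently,
$$
p\,m^{1/p}\le2\sqrt{pm}. \tag{9}
$$

### A.2 Proof of Lemma 1

Monotonicity and (6) give $0\le W_h\le1+(1-\sigma)\max W_{h+1}$. Therefore $W_h\le\sum_{t=0}^{H-1}(1-\sigma)^t\le B$.

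A distribution $P'$ is within TV distance $\sigma$ of $P$ exactly when $\min\{P,P'\}$ has mass at least $1-\sigma$. This means that $P'=\mu+\mu'$, where $0\le\mu\le P$ has mass $1-\sigma$ and $\mu'\ge0$ has mass $\sigma$. Minimizing over $\mu$ and $\mu'$ separately gives, for every function $f$,
$$
\min_{P'}\mathbb E_{P'}f=\mathsf T(f(s'))+\sigma\min f,\qquad s'\sim P.
$$
Suppose that $V_{h+1}=W_{h+1}+\kappa_{h+1}$, which holds for $h=H$. By (6),
$$
Q_h(s,a)=r_h(s,a)+\mathsf T(W_{h+1}(s'))+\kappa_{h+1}+\sigma\min W_{h+1}.
$$
The last two terms sum to $\kappa_h$. Averaging over actions completes the induction. ∎

## B Proof of Theorem 1

We need two sampling bounds, which are proved in Appendix B.2.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Let $p\ge2$ satisfy $\sigma^{-1/p}\le2$, and put $\phi(m)=c_0\sqrt p\,m^{-1/2+1/p}$.*

*(a) The average $\bar X$ of $m\ge p$ independent copies of $X$ satisfies $\|\bar X-\mathbb EX\|_p\le\phi(m)\|X\|_p$.*

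*(b) Let $(X_j,Y_j)_{j\le M}$ be independent copies of a pair $(X,Y)$ with finite $p$-th moments, and let $\sigma M\ge p$. Then*
$$
\Big\|\widehat{\mathsf C}\big((X_j)_j\big)-\widehat{\mathsf C}\big((Y_j)_j\big)-\big(\mathsf C(X)-\mathsf C(Y)\big)\Big\|_p\le\phi(\sigma M)\,\|X-Y\|_p .
$$

### B.1 Accuracy and cost of RMR

**Step 1: truncating the horizon.** Delete all rewards after step $H'$. If $H'<H$, monotonicity and (6) show that $W_1$ changes by at most $(1-\sigma)^{H'}B\le\varepsilon B/2$. If $H'=H$, nothing changes. Below, $W$ and $\tau$ refer to the truncated problem. Both take values in $[0,B]$.

**Step 2: setting up the induction.** Our choice of $p$ ensures that $\sigma^{-1/p}\le2$, that $\frac12-\frac1p\ge0.45$, and that $(2+\frac\eta2)(\frac12-\frac1p)\ge1+\frac\eta8$. Also $\sum_{j\ge0}2^{-\eta j/8}\le16/\eta\le p$. For $c_1$ large enough, we therefore have $m_j\ge p$ and
$$
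\sum_{j\ge0}2^j\phi(m_j)\le c_0\,p^{3/2}K^{-0.45}\le\frac1{100}. \tag{10}
$$
Put $G_h=Be^{6(H'-h+1)/g}$. We prove by backward induction on $h$ that
$$
\|\mathrm{Val}_h(s,n)-W_h(s)\|_p\le2^{-n}G_h\qquad\text{for all }s\text{ and all }n\ge-1. \tag{11}
$$
This is immediate if $h=H'+1$ or $n=-1$. Fix $h\le H'$ and assume (11) at all later steps.

**Step 3: controlling the tail estimates.** We claim that for $h\le t\le H'$ and every integer $l$,
$$
\|\mathrm{Tail}_t(s,a,l)-\tau_t(s,a)\|_p\le3\cdot2^{-l}G_{t+1}. \tag{12}
$$
For $l<0$, this follows from $0\le\tau_t\le B$.

For $l\ge0$, draw $s'\sim P_t(\cdot\mid s,a)$ and put $X^i=\mathrm{Val}_{t+1}(s',i)$. Conditioning on $s'$ and using (11) gives
$$
\|X^i-W_{t+1}(s')\|_p\le2^{-i}G_{t+1},\qquad\|X^i-X^{i-1}\|_p\le3\cdot2^{-i}G_{t+1}.
$$
Since $X^{-1}=0$, the differences $\mathsf C(X^i)-\mathsf C(X^{i-1})$ for $0\le i\le l$ sum to $\mathsf C(X^l)$. The function $\phi$ is decreasing and $\sigma M_j\ge m_j$. Lemma 2(b) and (10) therefore give
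$$
\|\mathrm{Tail}_t(s,a,l)-\mathsf C(X^l)\|_p\le3G_{t+1}\sum_{i=0}^l2^{-i}\phi(m_{l-i})\le0.03\cdot2^{-l}G_{t+1}.
$$
By (7), we also have $|\mathsf C(X^l)-\tau_t(s,a)|\le2\cdot2^{-l}G_{t+1}$. This proves (12).

**Step 4: controlling the value estimates.** Let $n\ge0$. Each time step belongs to $J$ with probability $1/g$, independently of the rollout. The sum over $l$ thus telescopes in expectation:
$$
\mathbb E\,\mathrm{Val}_h(s,n)=\mathbb E\sum_{t=h}^{H'}\big[r_t(s_t,a_t)-\sigma\,\mathrm{Tail}_t(s_t,a_t,n-d)\big].
$$
This also holds for $n<d$, when the correction is zero. We have $\sum_{t=h}^{H'}G_{t+1}\le G_h/(e^{6/g}-1)\le gG_h/6$ and $\sigma g\le2^{-d}$. By (3) and (12), the bias is at most
$$
3\sigma\,2^{d-n}\sum_{t=h}^{H'}G_{t+1}\le\tfrac12\,2^{-n}G_h. \tag{13}
$$

Next, condition on the rollout and on $u$. The elements of $J$ are $g$ steps apart, so (12) and Minkowski's inequality give
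$$
\|Y_l\|_p\le\sigma g\cdot9\cdot2^{-l}\cdot\frac{G_h}{1-e^{-6}}\le10\cdot2^{-d-l}G_h .
$$
By Lemma 2(a) and (10),
$$
\sum_{l=0}^{n-d}\|\bar Y_l-\mathbb EY_l\|_p\le10\cdot2^{-n}G_h\sum_{j\ge0}2^j\phi(m_j)\le0.1\cdot2^{-n}G_h. \tag{14}
$$

The total reward of a rollout is at most $H'-h+1$, which is at most $G_h$. This is clear if $B=H$. Otherwise it follows from $B=1/\sigma\ge g$ and $e^x\ge x$. Hence
$$
\|\bar R-\mathbb E\bar R\|_p\le\phi(m_n)G_h\le0.01\cdot2^{-n}G_h .
$$
Adding this bound to (13) and (14) proves (11).

At $h=1$ and $n=n_\star$, the right side of (11) is at most $\varepsilon B/4$. By Markov's inequality, the error exceeds $\varepsilon B/2$ with probability at most $2^{-p}\le1/4$. Together with Step 1, this proves the accuracy claim.

**Step 5: counting rollouts.** Define
$$
\Gamma=\sum_{j\ge0}m_j2^{-(2+\eta)j},\qquad\Lambda=\max\{1,\,200\,\Gamma^2\sigma g^2\},
$$
$$
f(n)=4K\,2^{(2+\eta)n}\Lambda^{\lfloor n/d\rfloor},\qquad F_h=2^{(H'-h+1)/g}.
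$$
Since $m_j\le2K2^{(2+\eta/2)j}$, we have $\Gamma\le8K/\eta\le Kp$ and $m_n\le f(n)/2$. Moreover,
$$
\sum_{i=0}^lm_{l-i}f(i)\le\Gamma f(l). \tag{15}
$$

We show by backward induction on $h$ that $\mathrm{Val}_h(s,n)$ uses at most $f(n)F_h$ rollouts for $n\ge0$. Calls with $n<0$ or $h>H'$ use none. For $t\ge h$, the induction hypothesis and $M_j\le2m_j/\sigma$ bound the cost of $\mathrm{Tail}_t(s,a,l)$ by
$$
\sum_{i=0}^lM_{l-i}\cdot3f(i)F_{t+1}\le\frac{6\Gamma}{\sigma}f(l)F_{t+1}.
$$
Since $\sum_{t\in J}F_{t+1}\le2F_h$, one copy of $Y_l$ costs at most
$$
1+24(\Gamma/\sigma)f(l)F_h\le25(\Gamma/\sigma)f(l)F_h .
$$
If $n<d$, the total cost is just $m_n$. Otherwise, (15) bounds it by
$$
m_n+\frac{25\,\Gamma^2}{\sigma}f(n-d)F_h\le\frac{f(n)}2+\frac{25\,\Gamma^2\,4^{-d}}{\sigma\Lambda}f(n)F_h\le f(n)F_h,
$$
where the last step uses $2^{-d}\le2\sigma g$. This completes the induction. Substituting $2^{n_\star}\le8e^{6H'/g}/\varepsilon$ into $f(n_\star)F_1$ gives (4). ∎

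### B.2 Proof of Lemma 2

Part (a) follows from (8) and (9), because $\|X-\mathbb EX\|_2\le\|X-\mathbb EX\|_p\le2\|X\|_p$. For part (b), put $m=\sigma M$, $D=X-Y$ and $D_j=X_j-Y_j$.

**Step 1: interpolating between the inputs.** For $z\in[0,1]$, let $Z^z=Y+zD$ and $Z_j^z=Y_j+zD_j$. Attach an independent uniform variable to each pair, and use it to break ties.

Let $I^z$ indicate that $Z^z$ lies in the top $\sigma$-fraction of its distribution, so that $\mathbb EI^z=\sigma$. Let $I_j^z$ be the corresponding independent copies. Let $w_j^z\in[0,1]$ be the weights that assign total mass $m$ greedily to the largest of the $Z_j^z$.

The weight $I^z$ attains the maximum in (2), and $(w_j^z)_j$ attains it for the empirical distribution. Both maxima are convex Lipschitz functions of $z$. They have subgradients $\sigma^{-1}\mathbb E[I^zD]$ and $m^{-1}\sum_jw_j^zD_j$, respectively. The variable to be bounded therefore equals
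$$
\int_0^1\Big(\frac1m\sum_jw_j^zD_j-\frac1\sigma\mathbb E[I^zD]\Big)\,dz .
$$
By Minkowski's inequality, it suffices to bound the integrand for each fixed $z$. Dropping the superscript, write it as $(A_1+A_2)/m$, where
$$
A_1=\sum_j\big(I_jD_j-\mathbb E[ID]\big),\qquad A_2=\sum_j(w_j-I_j)D_j .
$$

**Step 2: controlling $A_1$.** Hölder's inequality gives $\mathbb E[ID^2]\le\sigma^{1-2/p}\|D\|_p^2\le4\sigma\|D\|_p^2$. Also $M^{1/p}\le2m^{1/p}$. Thus (8) and (9) yield
$$
\|A_1\|_p\le c\big(\sqrt{pm}+p\,m^{1/p}\big)\|D\|_p\le c\sqrt{pm}\,\|D\|_p .
$$

**Step 3: controlling $A_2$.** Order the samples by decreasing $Z_j$. The vector $(I_j)$ consists of ones followed by zeros. The vector $(w_j)$ has the same form, with at most one fractional entry between them. Hence all the differences $w_j-I_j$ have the same sign, and
$$
\sum_j|w_j-I_j|=E,\qquad\text{where }E=\Big|\sum_j(I_j-\sigma)\Big|.
$$
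Hölder's inequality now gives $|A_2|^p\le E^{p-1}\sum_j|D_j|^p$.

Let $E_j=|\sum_{i\ne j}(I_i-\sigma)|$. Then $E\le E_j+1$, and $E_j$ is independent of $D_j$. By (8) and (9), $\|E_j+1\|_p\le c\sqrt{pm}$. It follows that
$$
\mathbb E|A_2|^p\le M\,\|D\|_p^p\,\mathbb E(E_1+1)^p,\qquad\text{so}\qquad\|A_2\|_p\le c\,m^{1/p}\sqrt{pm}\,\|D\|_p .
$$
Adding the two bounds and dividing by $m$ proves the lemma. ∎

## C Proof of Theorem 2

### C.1 Constructing hard instances

Put $\gamma=6\varepsilon/\rho_j\le1/4$. If $j\ge1$, also put
$$
w=\min\{\lfloor1/(2\sigma)\rfloor,\ \lfloor H/(8j)\rfloor\}\ge1 .
$$

**The known structure.** There is a single action. The states are a fail state, an absorbing *good* state with reward $1$, and the nodes of a complete $\nu$-ary tree. The branching factor $\nu$ will be taken large. The tree has depth $1+j(w+1)$, or depth $1$ if $j=0$. In both cases the depth is at most $1+H/4$.

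The initial state is the root, and all tree nodes have reward $0$. An internal node moves to a uniformly random child. Each leaf has a hidden bit. It moves to the good state if the bit is $1$, and to the fail state otherwise.

Only the leaf bits are unknown. Any rollout can therefore be simulated with at most one query to a leaf bit.

**Blocks.** Below depth $1$, divide the tree into $j$ layers of *blocks*, each a subtree of depth $w+1$. The bottom nodes of one layer are the roots of the next. Each block has a hidden type $\theta\in\{0,1\}$. Given its type, its nodes are flagged as follows, independently of other blocks.

- The root of the block and its children are unflagged within that block.
- Each unflagged node at relative depth $1,\dots,w$ has a rate $q$. If $\theta=0$, then $q=\sigma$. If $\theta=1$, then $q$ is drawn independently and uniformly from $\{0,2\sigma\}$. The children of the node are flagged independently with probability $q$.
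- All children of a flagged node are flagged.

The flag of a bottom node becomes the type of the block below it. In the last layer, it becomes the leaf bit.

**The two hypotheses.** The nodes at depth $1$ receive independent *top bits*. These serve as the types of the first layer, or as the leaf bits if $j=0$. Under $\mathbb P_\pm$, the top bits have mean $\frac12\pm\gamma$.

The proof uses two facts, both proved in Appendix C.3.

**Lemma 3.** *As $\nu\to\infty$, the robust value $V_1(s_1)$ converges in probability under $\mathbb P_\pm$ to a constant $v_\pm$. Moreover, $v_+-v_-\ge3\varepsilon B$.*

**Lemma 4.** *There is a procedure, the same under both hypotheses, that has access to the top bits and answers adaptive leaf queries with the correct joint law. On each query it reads at most one top bit. Conditionally on its entire past, it does so with probability at most $(2\sigma)^j$.*

### C.2 Establishing the lower bound

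**Step 1: reducing estimation to testing.** Choose $\nu$ so that $|V_1(s_1)-v_\pm|\le\varepsilon B/4$ with probability at least $0.99$ under $\mathbb P_\pm$. Suppose that a learner succeeds with $N$ rollouts. Selecting whichever of $v_+$ and $v_-$ is closer to its output identifies the hypothesis with probability at least $0.74$. The two laws of the output are therefore at TV distance at least $0.48$.

**Step 2: bounding the information.** Answer the learner's queries with the procedure of Lemma 4, drawing each top bit when it is first read. These draws are the only random choices whose conditional law depends on the hypothesis. Their expected number is at most $N(2\sigma)^j$. Each contributes a Kullback–Leibler divergence of at most
$$
\frac{(2\gamma)^2}{(\frac12-\gamma)(\frac12+\gamma)}\le\frac{64}3\gamma^2 .
$$
The chain rule, data processing and Pinsker's inequality give
$$
2\,(0.48)^2\le\frac{64}3\,\gamma^2\,N(2\sigma)^j .
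$$
Substituting $\gamma=6\varepsilon/\rho_j$ proves (5). ∎

### C.3 Proof of the auxiliary facts

#### C.3.1 Proof of Lemma 3

The instance has a fail state, so $V=W$. We evaluate each tree node at the step at which it is reached from the root.

**Step 1: passing to infinite branching.** Call the block type, flag and rate of a node its *attributes*. There are finitely many possibilities. We claim that, given its depth and attributes, the value of a node converges in $L^1$ to a constant as $\nu\to\infty$.

This is clear at the leaves. At an internal node, the children's attributes and values are conditionally i.i.d. By induction and (6), replacing their values by the corresponding limits changes the value of the node by $o(1)$ in $L^1$. The frequencies of their attributes converge by the law of large numbers. By (6) again, the value of the node converges to $\mathsf T$ of the limiting law of a child's value. We work with these limits from now on.

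**Step 2: values at the leaves.** The good state is entered with at least $3H/4-2\ge H/2$ rewards remaining. A leaf with bit $0$ has value $0$. A leaf with bit $1$ has value at least
$$
(1-\sigma)\,\frac{1-e^{-\sigma H/2}}\sigma\ge\frac34\,(1-e^{-1/2})\,B\ge\frac B4 .
$$

**Step 3: the effect of one block.** Suppose first that flagged bottom nodes have value $1$ and unflagged ones have value $0$. At height $t$ above the bottom, a flagged node has value $(1-\sigma)^t$, and no node has a larger value.

If $\theta=0$, every unflagged node has value $0$. Indeed, by induction, its children of positive value have mass at most $\sigma$, and $\mathsf T$ removes them.

If $\theta=1$, let $\mu_t$ be the value of an unflagged node at height $t\le w$, averaged over its rate. Then $\mu_0=0$. An unflagged child takes one of two equally likely nonnegative values, so its value is at most $2\mu_{t-1}$. There are two cases.

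- A node of rate $0$ has value at least $(1-2\sigma)\mu_{t-1}$.
- At a node of rate $2\sigma$, half of the flagged mass is removed. Its value is $\sigma(1-\sigma)^{t-1}+(1-2\sigma)\mu_{t-1}$.

Consequently,
$$
\mu_t\ge\frac\sigma2(1-2\sigma)^{t-1}+(1-2\sigma)\mu_{t-1},\qquad\text{so}\qquad\mu_w\ge\frac{\sigma w}2(1-2\sigma)^{w-1}.
$$
The root of the block behaves as a node of rate $0$. Its value $\rho$ therefore satisfies
$$
\rho\ge\frac{\sigma w}2(1-2\sigma)^w\ge\frac{\sigma w}8\ge\frac{\min\{1,\sigma H/j\}}{128}.
$$
Here we used $1-x\ge4^{-x}$ on $[0,\frac12]$, the bound $2\sigma w\le1$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

**Step 4: stacking the blocks.** By (6), if the two bottom values of a block differ by $y\ge0$, then its root values under the two types differ by $\rho y$. The values at depth $1$ thus differ by some $y_j\ge\rho_jB/4$.

At the root of the tree, the higher value has mass $\frac12\pm\gamma\ge\sigma$. Only this value is trimmed, under either hypothesis. Hence
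$$
v_+-v_-=2\gamma y_j\ge\gamma\rho_jB/2=3\varepsilon B. \qquad\blacksquare
$$

#### C.3.2 Proof of Lemma 4

For $j=0$, the procedure reads the queried bit. Assume that $j\ge1$.

**Step 1: simulating one block.** Each block keeps a record of the flags determined so far. When asked for the flag of a bottom node, it determines the missing flags along the path to that node, from top to bottom. Children of the block's root and children of flagged nodes require no randomness. For an undetermined child of any other node $x$, it proceeds as follows.

1. If no child of $x$ has been determined before, flag the child with probability $\sigma$.
2. Otherwise, draw $\xi$ uniformly from $[0,1]$. If $\xi>2\sigma$, leave the child unflagged. If $\xi\le2\sigma$, request the type $\theta$ of the block. Compute the posterior mean $\bar q$ of the rate of $x$, given $\theta$ and the known flags of the children of $x$. Flag the child if and only if $\xi\le\bar q$.

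For each fixed $\theta$, this samples from the correct conditional law. Rates at different nodes are independent, and the only evidence about the rate of $x$ comes from the flags of its children. The prior mean of this rate is $\sigma$ under both types, which justifies case 1. The posterior mean is always at most $2\sigma$, which justifies case 2.

Case 2 occurs at most once per call, because every node below the first undetermined node on the path is new. A call therefore requests the type at most once, and does so with conditional probability at most $2\sigma$.

**Step 2: composing the layers.** A request for the type of a block is answered by calling the block above it. In the first layer, it is answered by reading a top bit.

To check correctness, start from a fully sampled instance and replace the layers by their simulators one at a time, from the bottom up. At each replacement, the learner and the lower simulators together form an adaptive source of queries to the current layer. The blocks of that layer are independent given their types. By Step 1, the law of their answers does not change.

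A leaf query causes at most one call in each layer. Each call is passed upward with conditional probability at most $2\sigma$. A top bit is therefore read with conditional probability at most $(2\sigma)^j$. ∎

## D Proof of the Corollaries

### D.1 Proof of Corollary 1

Put $x=L/(\sigma H)$ and $R=\log(e+x)\ge1$, so that $k=L/R$. Note that $L\ge8$.

**Upper bound.** If $\sigma H\le\varepsilon/2$, then $B=H$, and $O(\varepsilon^{-2})$ nominal rollouts suffice by (3). Otherwise $R\le2L$, so $k\ge1/2$. Also $\log(1/\sigma)\le\log B+R$. It is therefore enough to show that
$$
\log N^\star\lesssim L+k\log(1/\sigma).
$$
Apply Theorem 1 with $\eta=1$ and $g=\min\{\lceil H/k\rceil,\lfloor1/(2\sigma)\rfloor\}$. Then $H'/g\le\max\{k,4\sigma H'\}\lesssim L$, and hence $n_\star\lesssim L$. Since $\sigma g^2\le1/\sigma$ and $\log p\lesssim\log(1/\sigma)$, the bound (4) gives
$$
\log N^\star\lesssim L+(1+L/d)\log(1/\sigma).
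$$
If $H<k$, then $g=1$ and $d\gtrsim\log(1/\sigma)$, so $(L/d)\log(1/\sigma)\lesssim L$. If $H\ge k$, then
$$
\frac1{\sigma g}\ge\max\Big\{2,\ \frac{x}{2\log(e+x)}\Big\}.
$$
This implies $d\gtrsim R$, so $L/d\lesssim k$. Since $k\ge1/2$, the claim follows in both cases.

**Lower bound.** Theorem 2 with $j=0$ gives $\log N^\star\ge L$. We may thus assume that $k\log B>L$. This means $R<\log B$, so $x<1/\sigma$ and $L<H$.

Take $j=\max\{1,\lfloor k/16\rfloor\}$. Then $k/32\le j\le H/8$. If $j=1$, the assumptions give $\varepsilon\le\rho_1/24$. If $j\ge2$, then $j\le L$, and
$$
\log(24/\rho_j)\le\log24+j(\log128+R)\le\log24+3L/8\le L .
$$
Theorem 2 therefore applies in both cases, and gives
$$
N^\star\ge\tfrac14(2\sigma)^{-j}\ge\tfrac14\sigma^{-j/2}\ge\tfrac14B^{k/64}.
$$
Combining this with $\log N^\star\ge L$ proves the claim. ∎

### D.2 Proof of Corollary 2

**Part (a).** For large $H$, take $g=H$ in Theorem 1. Then $n_\star=\beta\log_2H+O(1)$ and $d=(\alpha-1)\log_2H+O(1)$. The base of the last factor in (4) is $H^{(2-\alpha)_++o(1)}$. Its exponent is bounded. If $\beta/(\alpha-1)$ is not an integer, this exponent eventually equals $\lfloor\beta/(\alpha-1)\rfloor$. Since $\eta>0$ is arbitrary, the upper bound follows.

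For the lower bound, take $j=0$ if $\alpha\ge2$, and $j=\lfloor\beta/(\alpha-1)\rfloor$ otherwise. Then $\rho_j/\varepsilon\to\infty$, so Theorem 2 applies for large $H$. The right side of (5) equals $\varepsilon^{-2}(\sigma H^2)^j$ times a constant depending only on $j$.

**Part (b).** Put $k_0=L/\log L$, and take $g=\lceil H/k_0\rceil$ and $\eta=1$. This stride is admissible when $\varepsilon$ is small and $H$ is large. For fixed $\varepsilon$, the base of the last factor in (4) is $H^{1+o(1)}$, and all the other factors are $H^{o(1)}$. The upper limit is therefore at most
$$
\limsup_{H\to\infty}\frac{n_\star}d\le\frac{L+6k_0+O(1)}{\log k_0-O_\lambda(1)}=(1+o(1))\frac L{\log L}.
$$

For the lower limit, fix $\delta\in(0,1)$ and take $j=\lfloor(1-\delta)k_0\rfloor$. Then $\log(24/\rho_j)=(1-\delta+o(1))L$ as $\varepsilon\to0$. For small $\varepsilon$ and large $H$, Theorem 2 gives $N^\star\ge\frac14(H/(2\lambda))^j$. The lower limit is thus at least $j$. Letting $\delta\to0$ completes the proof. ∎
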